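# Gaussian Squared Error Risk from Two Moments in Nonparametric Regression with Smoothness above $d/4$

Claude

*Autonomous unpublished manuscript*

## Abstract

The bias and variance of a linear smoother involve only two moments of the errors. In this article, we show that nonlinear estimators can be given essentially the same property. Suppose that the regression function on $[0,1]^d$ lies in a Hölder ball of smoothness $s>d/4$, and that the design density and a known upper bound on the conditional variance are bounded away from zero and infinity. With $\lceil\sqrt n\rceil$ extra observations, every bounded estimator with values in a Hilbert space can be converted into one that needs no other assumption on the errors. For every bounded target, its mean squared error is at most $1+o(1)$ times that of the original estimator under normal errors with $1+o(1)$ times the variance bound, plus a term smaller than any power of $1/n$. The statement is false for $s\le d/4$, and for every power loss $p\ge1$ other than $p=2$. For a known design density, we also show that the exact asymptotic minimax constant among all estimators in the pointwise problem of Fan (1993) equals a white noise constant, which is strictly smaller than that of local linear regression.

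**Key Words:** Heavy tails, Least favorable errors, Local linear regression, Minimax efficiency, Nonlinear smoother.

## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent observations from the model
$$Y=m(X)+\varepsilon,\qquad E(\varepsilon\mid X)=0,\qquad \mathrm{Var}(\varepsilon\mid X)\le\sigma^2(X). \tag{1.1}$$
The errors may be skewed or discrete, may have no moment beyond the second, and may have a law that changes with $X$ and with $n$. None of this matters to a linear smoother, whose mean squared error (MSE) is largest for normal errors with variance $\sigma^2(X)$. Fan (1993) proved that local linear regression (LLR) is asymptotically minimax among linear smoothers in this model. Among all estimators, his upper and lower bounds differ by a factor of about 1.25.

Yao (2012) sought to improve on LLR by leaving the linear class, with an estimator built from the products $Y_iY_j$. Its gain relies on extra derivatives of $m$, which linear smoothers can also exploit. The underlying question is how much nonlinear estimators can achieve when only two moments are assumed. Their sharp theory is mostly Gaussian.

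Several approaches relax normality. Asymptotic equivalence with white noise holds for normal errors when $s>d/2$ (Brown and Low, 1996; Reiß, 2008), and has been extended to known regular error densities (Grama and Nussbaum, 2002). Particular procedures have been studied under moment or density conditions; see, for example, Averkamp and Houdré (2005), Brown, Cai, and Zhou (2008), and Young, Shah, and Samworth (2026). Under a variance bound alone, Gaussian constants are known for the deviations of a mean estimator (Catoni, 2012; Lee and Valiant, 2022). Gaussian rates are known in many other heavy-tailed problems (Lugosi and Mendelson, 2019). These results treat one problem at a time.

In this paper, we give a single construction for all bounded estimators and targets under squared error. It replaces an estimator by a polynomial in which no residual is multiplied by itself. For a bounded design density that stays away from zero and a known variance bound, this recovers the whole Gaussian risk function, up to a vanishing inflation, when $s>d/4$. The threshold is sharp, and it lies below the threshold for asymptotic equivalence. No reduction of experiments in Le Cam's sense can give the result, because it fails for the other power losses.

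The construction uses some familiar ideas. The second moment of a multilinear form involves only two moments of its arguments, a fact that underlies the invariance principle of Mossel, O'Donnell, and Oleszkiewicz (2010). Products of linear factors replace exponentials in McLeish (1974). Taylor expansions about a pilot estimate are estimated by $U$-statistics in Robins et al. (2008), and Hermite polynomials are used for estimation in Cai and Low (2011). To our knowledge, the risk comparison for arbitrary estimators and its sharp range are new.

Section 2 gives the construction and the main results. Section 3 makes the comparison with LLR, and Section 4 contains some discussion. All proofs are in the appendix.

## 2 New multilinear estimator

We begin with a vector $Z\in\mathbb R^n$ of standardized residuals. Let $T:\mathbb R^n\to\mathbb H$ be an estimator intended for normal data, where $\mathbb H$ is a separable real Hilbert space, and let $\xi\sim N(0,I_n)$. The simplest version of the new estimator is $\Gamma T(Z)$, where
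$$\Gamma T(z)=E\Big\{T(\xi)\prod_{i=1}^n(1+\xi_iz_i)\Big\}. \tag{2.1}$$
This is a signed average of the values of $T$. It is *multilinear* in $z$, that is, affine in each coordinate.

For rough regression functions, we must also replace powers of one residual by products of neighboring residuals. Partition $\{1,\dots,n\}$ into blocks $b$, and fix an integer $r\ge1$. For each block choose a subspace $U_b\subset\mathbb R^b$, with orthogonal projection $P_b$, and put $Q_b=I-P_b$. Let
$$\eta=\max_b\max_{i\in b}\|P_be_i\|^2$$
be the largest leverage, and assume that $r(r-1)\eta<1$.

Within a block, consider symmetric arrays with $j\le r$ indices, with the Euclidean inner product. Let $V_j$ consist of the arrays that become zero when $Q_b$ is applied to any two index positions, and let $\Pi_j$ be the orthogonal projection onto $V_j$. Let $O_j$ set to zero all entries with a repeated index. Define
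$$L_j=O_j\,(\Pi_jO_j|_{V_j})^{-1}\,\Pi_j .$$
The inverse exists by Lemma 5.1, and $L_0$ and $L_1$ are identity maps. Let $H_j(x)$ be the Hermite arrays, defined by $\exp(\langle t,x\rangle-\|t\|^2/2)=\sum_j\langle H_j(x),t^{\otimes j}\rangle/j!$. The general form of the estimator is
$$\Gamma T(z)=E\Big\{T(\xi)\prod_b\sum_{j=0}^r\frac{\langle L_jH_j(\xi_b),z_b^{\otimes j}\rangle}{j!}\Big\}. \tag{2.2}$$
It is again multilinear. Formula (2.1) is the case of singleton blocks, $U_b=\{0\}$ and $r=1$.

**Theorem 2.1.** *There are $c_r,C_r>0$, depending only on $r$, with the following property. Let $0<\delta<1$ and $\mu\in\mathbb R^n$, and suppose that*
$$E(Z_i\mid Z_1,\dots,Z_{i-1})=\mu_i,\qquad \mathrm{Var}(Z_i\mid Z_1,\dots,Z_{i-1})\le1-\delta .$$
*If $\eta\le c_r\delta$ and $\max_b\|\mu_b\|\le c_r\delta$, then for every $T$ with $E\|T(\mu+\xi)\|^2<\infty$ and every $\psi\in\mathbb H$,*
$$E\|\Gamma T(Z)-\psi\|^2\le\exp\Big\{\frac{C_r}{\delta}\sum_b\big(\|Q_b\mu_b\|^4+\|\mu_b\|^{2r+2}\big)\Big\}\,E\|T(\mu+\xi)-\psi\|^2. \tag{2.3}$$

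Note that $\Gamma$ does not depend on $\mu$, on $\psi$ or on the law of $Z$, and that $T$ need not be continuous. For (2.1), the exponent is a multiple of $\delta^{-1}\sum_i\mu_i^4$. The fourth power is the source of the threshold $d/4$.

We now return to (1.1), with $n'=n+\lceil\sqrt n\rceil$ observations. The last $\lceil\sqrt n\rceil$ give a piecewise constant pilot estimate $m_0$. For the first $n$, put
$$\tau^2(x)=\frac{\sigma^2(x)}{1-\delta},\qquad Z_i=\frac{Y_i-m_0(X_i)}{\tau(X_i)} .$$
A block consists of the design points in a small cube, and $U_b$ consists of the vectors $\{p(X_i)/\tau(X_i)\}_{i\in b}$, where $p$ is a polynomial of degree less than $s$. Given an estimator $T$ based on $n$ observations, we apply $\Gamma$ to
$$z\mapsto T\big(\{X_i,\ m_0(X_i)+\tau(X_i)z_i\}_{i\le n}\big). \tag{2.4}$$
We evaluate the result at $Z$ and project it onto the unit ball of $\mathbb H$. Call this estimator $\tilde T$. Write $E^G_{m,\tau}$ for expectation under the same design density, the regression function $m$, and $N\{0,\tau^2(X)\}$ errors.

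**Theorem 2.2.** *(a) Assume conditions A1–A3 in the appendix: the design density and the known bound $\sigma(\cdot)$ are bounded away from zero and infinity, and $m$ is in the Hölder ball $\mathcal H^s(L)$ on $[0,1]^d$. Let $s>d/4$. There are $\gamma>0$, $n_0$ and tuning parameters with $\delta=n^{-\gamma}$, all determined by the constants in A1–A3, such that*
$$E\|\tilde T-\psi\|^2\le(1+n^{-\gamma})\,E^G_{m,\tau}\|T-\psi\|^2+\exp(-n^{\gamma}) \tag{2.5}$$
*for all $n\ge n_0$, all distributions satisfying A1–A3, all estimators with $\|T\|\le1$ and all $\|\psi\|\le1$.*

*(b) Let $0<s\le d/4$, let the design be uniform, and let $\sigma\equiv1$. Then no construction has property (2.5). In fact, there are finite sets $\mathcal M_n\subset\mathcal H^s(L)$ and constants $a_1<a_2$ with the following property for all large $n$. The minimax MSE over $\mathcal M_n$ for $\psi(m)=1\{m\ne0\}$ is at most $a_1$ with $n$ observations and normal errors of any known variance in $[1,2]$. It is at least $a_2$ with $2n$ observations from (1.1).*

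Since (2.5) holds at each $m$ separately, it carries over adaptive risk bounds and oracle inequalities. For minimax risks, the inflation of the variance can often be removed by scaling.

**Corollary 2.3.** *Assume A1–A3 with $s>d/4$. Let $\mathcal M\subset\mathcal H^s(L)$, and let $\psi:\mathcal M\to\mathbb H$ be bounded. Suppose that, for some $k\ge0$, we have $tm\in\mathcal M$ and $\psi(tm)=t^k\psi(m)$ whenever $m\in\mathcal M$ and $0<t\le1$. Let $R_n$ be the minimax MSE over $\mathcal M$, any given family of design densities satisfying A1, and all errors allowed by (1.1). Let $R_n^G$ be the same quantity for $N\{0,\sigma^2(X)\}$ errors. Then*
$$R^G_{n'}\le R_{n'}\le\{1+O(n^{-\gamma})\}R_n^G+O\{\exp(-n^\gamma)\}.$$
*In particular, if $R_n^G\sim An^{-\alpha}(\log n)^\beta$ with $A>0$, then $R_n/R_n^G\to1$.*

The corollary covers $m$ itself under integrated squared error, including over Besov balls contained in $\mathcal H^s(L)$. It also covers $m(x_0)$, $\int m^2$, $\int|m|$ and $\max m$, with or without monotonicity or convexity constraints. The Gaussian constant does not have to be known.

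The next result shows that squared error is special.

**Proposition 2.4.** *Let $1\le p<\infty$, $p\ne2$, and $\sigma\equiv1$. Even for constant regression functions, there are real estimators $T_n$ and targets $\psi_n(m)$, all bounded by one, with the following property. For any $\tau_n\to1$, no estimators $S_n$ based on $n+o(n)$ observations satisfy*
$$E|S_n-\psi_n(m)|^p\le E^G_{m,\tau_n}|T_n-\psi_n(m)|^p+o(1)$$
*uniformly over constant $m\in\mathcal H^s(L)$ and the errors allowed by (1.1).*

**Design and boundary properties.** The construction of $\tilde T$ does not use the design density, which need not be continuous. No boundary correction is required.

**Computational issue.** The map $\Gamma$ leaves affine functions unchanged, so it does nothing to a linear smoother. If $T(z)=g(\langle w,z\rangle)$ and $F(t)=Eg(t+\|w\|\xi_1)$, then (2.1) becomes
$$F(0)+F'(0)\sum_iw_iz_i+F''(0)\sum_{i<j}w_iw_jz_iz_j+\cdots .$$
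The sums are the coefficients of the polynomial $\prod_i(1+tw_iz_i)$, and can be found in $O(n^2)$ operations.

## 3 Efficiency study

In this section, we return to the comparison with LLR. Let $d=1$ and $x_0=0$. For $M,M_0>0$, consider the class of Fan (1993),
$$\mathcal C=\{m:\ |m(0)|\le M_0,\ \ |m(x)-m(0)-bx|\le Mx^2/2\text{ for some } b\text{ and all }x\}.$$
Its members need not be continuous away from zero. With design density $f$ and constant variance bound $\sigma^2$, the asymptotic maximum MSE of the best linear smoother is
$$\tfrac34\,15^{-1/5}M^{2/5}\{\sigma^2/(nf(0))\}^{4/5},$$
and LLR with the Epanechnikov kernel attains it.

Let $\mathcal G_M$ consist of the square integrable functions $g$ on $\mathbb R$ with $|g(t)-g(0)-bt|\le Mt^2/2$ for some $b$ and all $t$. Let $\kappa$ be the minimax MSE for $g(0)$ over $\mathcal G_1$ in the white noise model $dZ(t)=g(t)\,dt+dW(t)$.

**Theorem 3.1.** *Let $f$ be a known bounded density that is continuous and positive at zero, and let $\sigma$ be a positive constant. Take the infimum over all estimators, and the supremum over $m\in\mathcal C$ and all errors allowed by (1.1). Then*
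$$\inf_{\hat m}\sup E\{\hat m(0)-m(0)\}^2=\{\kappa+o(1)\}\,M^{2/5}\Big\{\frac{\sigma^2}{nf(0)}\Big\}^{4/5},$$
*where $0<\kappa<\frac34\,15^{-1/5}$. The same limit holds if the errors are known to be $N(0,\sigma^2)$.*

Sacks and Strawderman (1982) discovered that linear minimax estimators can be improved in such problems, and our proof of the strict inequality follows their idea of a small nonlinear perturbation. Donoho and Liu (1991) bounded the possible Gaussian improvement. Theorem 3.1 shows that all of that improvement remains available when only two moments are assumed.

## 4 Discussion

Under the conditions of Theorem 2.2(a), normality is asymptotically unnecessary for squared error, for nonlinear estimators as well as for linear ones. Some limitations remain. The variance bound must be supplied. The counterexample for $s\le d/4$ uses the fact that the variance is only bounded, so the threshold may change if it is known exactly.

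We have no closed form for $\kappa$, and Theorem 3.1 treats the design density as known. For a general $T$, formula (2.2) is an $n$-dimensional integral, and we make no claim about its computational cost or its performance in small samples.

## 5 Appendix: Proofs

The following conditions are used in Theorem 2.2 and Corollary 2.3. Here $0<c_0\le1$ and $L>0$ are given.

(A1) $X$ has a density $f$ on $[0,1]^d$ with $c_0\le f\le1/c_0$.

(A2) $m\in\mathcal H^s(L)$. That is, its derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, and those of that order are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$.

(A3) Model (1.1) holds with a known measurable function $\sigma$ such that $c_0\le\sigma\le1/c_0$.

The letters $c$ and $C$ denote positive constants that may change from line to line.

**Lemma 5.1.** *If $j(j-1)\eta<1$, then $L_j$ is well defined, $\Pi_jL_j=\Pi_j$, and $\|L_j\|^2\le\{1-j(j-1)\eta\}^{-1}$.*

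**Proof.** We drop the subscript $b$ and assume $j\ge2$. Take $B\in V_j$ and fix all but two of its indices. The resulting matrix $A$ satisfies $QAQ=0$. Hence $A=PA+QAP$, and the two terms are orthogonal.

Since $(PA)_{ii}=\langle Pe_i,PAe_i\rangle$, we have $\sum_i(PA)_{ii}^2\le\eta\|PA\|^2$. By transposition, the same bound holds for $QAP$. Therefore $\sum_iA_{ii}^2\le2\eta\|A\|^2$. Summing over the fixed indices and over the $j(j-1)/2$ pairs of positions gives
$$\|(I-O_j)B\|^2\le j(j-1)\eta\|B\|^2 .$$
Thus the self-adjoint map $G=\Pi_jO_j|_{V_j}$ has all eigenvalues at least $1-j(j-1)\eta$. Finally, $\Pi_jL_j=GG^{-1}\Pi_j=\Pi_j$, and $\|L_jB'\|^2=\langle G^{-1}\Pi_jB',\Pi_jB'\rangle$ for every symmetric array $B'$. $\square$

**Proof of Theorem 2.1.** Constants in this proof depend only on $r$. We take $c_r$ so small that $\|\mu_b\|\le1$ and $r(r-1)\eta\le1/2$.

The density ratio of $N(0,I)$ to $N(\mu,I)$, multiplied by any polynomial, is square integrable under $N(\mu,I)$. So each coefficient of the polynomial $\Gamma T$ is well defined, and is a continuous linear function of $T\in L^2\{N(\mu,I);\mathbb H\}$.

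*Step 1: Reduction to normal $Z$.* For a multilinear polynomial $p$ with values in $\mathbb H$, write $p(Z)=A+(Z_n-\mu_n)B$, where $A$ and $B$ are multilinear in $Z_1,\dots,Z_{n-1}$. Then $E\|p(Z)\|^2\le E\|A\|^2+(1-\delta)E\|B\|^2$. By induction,
$$E\|p(Z)\|^2\le\sum_{S\subset\{1,\dots,n\}}(1-\delta)^{|S|}\|\partial_Sp(\mu)\|^2, \tag{5.1}$$
with equality when $Z\sim N\{\mu,(1-\delta)I\}$. Since $\Gamma T-\psi$ is multilinear, we may assume that $Z$ has this law.

*Step 2: One block.* Suppose that there is one block and that $T=g$ is real. Put $F(x)=Eg(x+\xi)$. Write $D^jF$ for the array of $j$th derivatives, and define
$$|F|_y^2=\sum_{j\ge1}\|D^jF(y)\|^2/j!.$$
We have $D^jF(y)=E\{g(y+\xi)H_j(\xi)\}$. The Hermite expansion shows that $F$ equals its Taylor series and that
$$Eg(\mu+\xi)^2=a^2+v^2,\qquad a=F(\mu),\quad v=|F|_\mu .$$

Contracting an array with a unit vector does not increase its norm. Hence, for $\|x-y\|\le1$ and $j\le r+1$,
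$$\|D^jF(x)-D^jF(y)\|\le|F|_y\sum_{l\ge1}\frac{\sqrt{(j+l)!}}{l!}\|x-y\|^l\le C\|x-y\|\,|F|_y. \tag{5.2}$$
The same inequality holds for any polynomial in place of $F$. In particular, $\|D^jF\|\le Cv$ on the segment from $0$ to $\mu$ for $1\le j\le r+1$.

Let $q$ be the Taylor polynomial of $F$ at zero of degree $r$, and let $p=\Gamma g$. Then
$$q(x)=\sum_{j=0}^r\frac{\langle D^jF(0),x^{\otimes j}\rangle}{j!},\qquad p(x)=\sum_{j=0}^r\frac{\langle L_jD^jF(0),x^{\otimes j}\rangle}{j!}.$$

We first bound the change in the mean. Taylor's theorem gives $|q(\mu)-a|\le C\|\mu\|^{r+1}v$. For $j\ge2$, expand $\mu^{\otimes j}=(P\mu+Q\mu)^{\otimes j}$. The terms with at most one factor $Q\mu$ add up to an element of $V_j$, which is orthogonal to $(L_j-I)D^jF(0)$ by Lemma 5.1. The remaining terms have total norm at most $2^j\|Q\mu\|^2$. Therefore
$$|p(\mu)-a|\le\beta v,\qquad\beta=C(\|Q\mu\|^2+\|\mu\|^{r+1}). \tag{5.3}$$

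We next bound the variance. Applying (5.2), Lemma 5.1 and (5.2) again, we get
$$|q|_0\le(1+C\|\mu\|)v,\qquad|p|_0\le(1+C\eta)|q|_0,\qquad|p|_\mu\le(1+C\|\mu\|)|p|_0 .$$
If $c_r$ is small enough, it follows that $(1-\delta)|p|_\mu^2\le(1-\delta/2)v^2$.

Since $p$ is multilinear, $|p|_\mu^2=\sum_{S\ne\emptyset}\{\partial_Sp(\mu)\}^2$. By (5.1) and (5.3),
$$Ep(Z)^2\le(|a|+\beta v)^2+(1-\delta/2)v^2\le(1+2\beta^2/\delta)(a^2+v^2),$$
where we used $2|a|\beta v\le2\beta^2a^2/\delta+\delta v^2/2$. Thus the one-block map
$$\Gamma_b:L^2\{N(\mu_b,I)\}\to L^2[N\{\mu_b,(1-\delta)I\}]$$
has squared norm at most $1+2\beta_b^2/\delta$.

*Step 3: All blocks.* On product functions, $\Gamma$ agrees with the tensor product of the maps $\Gamma_b$ and the identity on $\mathbb H$. By continuity, they agree everywhere. Norms of Hilbert space operators multiply under tensor products, so
$$\|\Gamma\|^2\le\prod_b(1+2\beta_b^2/\delta)\le\exp\Big(\frac2\delta\sum_b\beta_b^2\Big).$$
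Since $\Gamma$ preserves constants, applying this bound to $T-\psi$ proves (2.3). $\square$

**Proof of Theorem 2.2(a).** Put $a=\min(s,1)/(8d)$. Since $s>d/4$, we can choose $0<\nu\le a/2$ with
$$1+\nu-4(1-\nu)s/d\le-\nu. \tag{5.4}$$
Take $\gamma=\nu/3$, and take $r\ge1$ with $(2r+2)\nu\ge1$.

*The pilot.* Divide $[0,1]^d$ into cubes of side $1/J$, where $J=\lceil n^{1/(8d)}\rceil$. By A1 and the binomial tail bound, every cube contains at least $cn^{3/8}$ pilot observations, except with probability at most $J^d\exp(-cn^{3/8})$. Split those in each cube into $\lceil n^{1/8}\rceil$ groups of nearly equal size, and let $m_0$ be the median of the group means. If there are too few observations, put $m_0=0$.

Given such a pilot design, Chebyshev's inequality shows that each group mean is within $C\{J^{-\min(s,1)}+n^{-1/8}\}$ of all values of $m$ on its cube with probability at least $3/4$. The groups are conditionally independent. Hoeffding's inequality therefore gives
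$$\|m_0-m\|_\infty\le Cn^{-a}, \tag{5.5}$$
except with probability at most $Cn\exp(-cn^{1/8})$.

*The blocks.* Subdivide these cubes into equal cubes of side $w$, where $nw^d\asymp n^\nu$. The small cubes define $O(n^{1-\nu})$ blocks. In each small cube, rescale the coordinates to $[0,1]^d$, and form the Gram matrix of the monomials of degree less than $s$ at the design points. By A1, the eigenvalues of its expectation are of order $n^\nu$.

Apply Bernstein's inequality to each entry. Except with probability at most $Cn\exp(-cn^\nu)$, every block has at most $Cn^\nu$ points and satisfies
$$\sum_{i\in b}p(X_i)^2\ge cn^\nu\sup_{\text{cube}}p^2$$
for every polynomial $p$ of degree less than $s$. Since $\|P_be_i\|=\sup_{0\ne u\in U_b}|u_i|/\|u\|$, this implies $\eta\le Cn^{-\nu}$. We put $\tilde T=0$ whenever $r(r-1)\eta\ge1$.

*The comparison.* Condition on the pilot sample and on $X_1,\dots,X_n$, and suppose that the above events hold. The $Z_i$ are independent, with variances at most $1-\delta$ and means $\mu_i=\{m(X_i)-m_0(X_i)\}/\tau(X_i)$. The pilot is constant on each small cube, and $m$ is within $Cw^s$ of a polynomial of degree less than $s$ there. Together with (5.5), this gives
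$$\|\mu_b\|\le Cn^{\nu/2-a}\le Cn^{-\nu},\qquad\|Q_b\mu_b\|\le Cn^{\nu/2-(1-\nu)s/d}.$$
The conditions of Theorem 2.1 hold for large $n$. By (5.4) and the choice of $r$, the exponent in (2.3) is at most $Cn^{\gamma-\nu}=Cn^{-2\gamma}$.

At $z=\mu+\xi$, the function (2.4) is $T$ evaluated at the responses $m(X_i)+\tau(X_i)\xi_i$. Projection onto the unit ball does not increase the distance to $\psi$. So the conditional risk of $\tilde T$ is at most $1+n^{-\gamma}$ times the Gaussian risk of $T$ given the design.

On the exceptional events the loss is at most 4, and their total probability is at most $\frac14\exp(-n^\gamma)$ for large $n$. Taking expectations proves (2.5). $\square$

**Proof of Theorem 2.2(b).** We use the usual mixture of bumps with random signs; see Ingster and Suslina (2003). Fix a small $\rho>0$. Divide $[0,1]^d$ into $N=w^{-d}$ cubes with lower corners $x_l$, where $1/w=\lceil(n/\rho)^{1/d}\rceil$. For $\omega\in\{-1,1\}^N$, put
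$$m_\omega(x)=w^{d/4}\sum_l\omega_l\,\phi\{(x-x_l)/w\}.$$
Here $\phi\ne0$ is smooth and supported in $(0,1)^d$. Since $s\le d/4$, a sufficiently small $\phi$, independent of $n$ and $\rho$, gives $m_\omega\in\mathcal H^s(L)$ and $|m_\omega|\le1$. Let $A=\int\phi^2$, and let $\mathcal M_n$ consist of zero and all the $m_\omega$.

Suppose first that the errors are $N(0,\tau^2)$ with $1\le\tau^2\le2$. The statistic $V=n^{-1/2}\sum_i(Y_i^2-\tau^2)$ has mean zero at $m=0$, and mean $\Delta=A(n/N)^{1/2}\to A\sqrt\rho$ at every $m_\omega$. Its variance is at most 9 for large $n$. If $\rho$ is small enough that $\Delta\le2$, the estimator $\frac12+\frac{\Delta}{40}(V-\frac\Delta2)$, clipped to $[0,1]$, has MSE at most
$$\frac14-\frac{\Delta^2}{160}=\frac14-\frac{A^2\rho}{160}+o(1). \tag{5.6}$$

Now let $Y\in\{-1,1\}$ have conditional mean $m(X)$, which is allowed by (1.1). With $2n$ observations, the likelihood ratio of the uniform mixture over $\omega$ against $m=0$ is $\ell=E_\omega\prod_i\{1+m_\omega(X_i)Y_i\}$. We have
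$$E_0\ell^2=E_{\omega,\omega'}\Big(1+\int m_\omega m_{\omega'}\Big)^{2n}\le\{\cosh(2nAN^{-3/2})\}^N\le\exp(2A^2\rho^2).$$
If zero and the mixture each have prior probability $1/2$, the Bayes risk is
$$\frac12E_0\frac{\ell}{1+\ell}=\frac14-\frac18E_0\frac{(\ell-1)^2}{1+\ell}\ge\frac14-\frac{\exp(2A^2\rho^2)-1}{8}.$$
For small fixed $\rho$, this exceeds the limit in (5.6). $\square$

**Proof of Corollary 2.3.** The first inequality holds because normal errors are allowed by (1.1). For the second, let $T_0$ be nearly minimax for $R_n^G$, projected onto a ball containing $\psi(\mathcal M)$. Put $t=(1-\delta)^{1/2}$. Under $E^G_{m,\tau}$, the responses $tY_i$ have regression function $tm\in\mathcal M$ and variance $\sigma^2(X_i)$. Hence the maximum risk of $t^{-k}T_0(\{X_i,tY_i\})$ is at most $t^{-2k}$ times that of $T_0$. Apply (2.5) to a fixed multiple of this estimator. The last assertion follows because $R_n$ is nonincreasing and $n'/n\to1$. $\square$

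**Proof of Proposition 2.4.** Fix $\Lambda>0$. For $0\le\lambda\le\Lambda$, let $Y$ be independent of $X$, equal to $(n/\Lambda)^{1/2}$ with probability $\lambda/n$, and zero otherwise. Its variance is at most one, and its mean is $\theta/\sqrt n$ with $\theta=\lambda/\sqrt\Lambda$. The number of nonzero responses is sufficient and is asymptotically Poisson($\lambda$). With normal errors, $\sqrt n\,\bar Y$ converges in total variation to $N(\theta,1)$.

Suppose that the comparison were always possible. Choose a base value $\lambda_0>0$ with target $0$, and finitely many other values $\lambda_j$ with targets $s_jK$, where $s_j=\pm1$. Take $T_n=g(\sqrt n\,\bar Y)$ with $|g|\le K$. After division by $K$, the estimators and targets are bounded by one.

For the resulting $S_n$, Jensen's inequality gives
$$K-s_jE_jS_n\le\|g(\theta_j+\xi_1)-s_jK\|_p+o(1)=K-s_jEg(\theta_j+\xi_1)+O(1/K)+o(1).$$
We also have $(E_0|S_n|^p)^{1/p}\le\|g(\theta_0+\xi_1)\|_p+o(1)$.

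Apply Hölder's inequality under $\lambda_0$ to $\sum_js_jE_jS_n$. Let $n\to\infty$, then let $K\to\infty$, and take the supremum over bounded $g$. With $1/p+1/p'=1$, we obtain
$$\Big\|\sum_js_j\ell_j^{\rm normal}\Big\|_{p'}\le\Big\|\sum_js_j\ell_j^{\rm Poisson}\Big\|_{p'}, \tag{5.7}$$
where the likelihood ratios and norms are taken with respect to the base value. In the two cases below, convergence of the binomial norms to the Poisson norms is immediate from the explicit ratios.

If $p<2$, take $\Lambda=\lambda_0=1$ and $\lambda_1=0$. The left side of (5.7) is $\exp[1/\{2(p-1)\}]$, which is infinite for $p=1$. The right side is $\exp(1/p)$, which is smaller.

If $p>2$, take $\lambda_0=\Lambda/2$, $\lambda_1=\Lambda$, $\lambda_2=0$ and $s_1=-s_2$. As $\Lambda\to0$, the left side is at least $c\Lambda^{1/2}$, while the right side is $O(\Lambda^{1/p'})=o(\Lambda^{1/2})$. Both cases contradict (5.7). $\square$

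**Proof of Theorem 3.1.** Consider white noise with variance $v$ per unit length. Write $g(t)=Ag_1(t/h)$, where $A=Mh^2$ and $A^2h=v$. This scaling, as in Donoho and Low (1992), shows that the minimax MSE over $\mathcal G_M$ is $\kappa A^2=\kappa M^{2/5}v^{4/5}$.

*The constant.* Two distinct values of $g(0)$ with equivalent laws show that $\kappa>0$. For the strict upper bound, put $h=15^{1/5}$ and $K(t)=3(1-t^2/h^2)_+/(4h)$. Let $K_2$ be the multiple of $(t^2-h^2/3)1\{|t|\le h\}$ with $\int K_2(t)t^2dt=2$. Write $g(t)=g(0)+bt+e(t)$, where $|e(t)|\le t^2/2$, and set
$$\beta=\int Ke,\qquad u=\int K_2e,\qquad B=h^2/10 .$$
Then $|\beta|\le B$, and $u$ is bounded. The statistic $V=\int K_2\,dZ$ is normal with mean $u$. So $H=3V-V^3+3\|K_2\|_2^2V$ has mean $3u-u^3$.

By Gaussian integration by parts, the MSE of $\int K\,dZ-\alpha H$ is
$$\frac3{5h}+\beta^2-2\alpha\big\{\beta(3u-u^3)+3\langle K,K_2\rangle(1-u^2)\big\}+O(\alpha^2),$$
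uniformly in $g$. If $\beta\to\pm B$, then $e\to\pm t^2/2$ in $L^1[-h,h]$, so $u\to\pm1$ and the expression in braces tends to $2B$. Hence it is at least $B$ when $|\beta|\ge\beta_0$, for some $\beta_0<B$. Treating $|\beta|\ge\beta_0$ and $|\beta|<\beta_0$ separately, we see that for small $\alpha>0$ the maximum MSE is strictly below $3/(5h)+B^2=\frac34\,15^{-1/5}$.

*Lower bound.* We first note that $\kappa$ is the supremum of the minimax risks over finite subsets of $\mathcal G_1$. Let $\kappa'$ exceed that supremum, and let $P_0$ be the law for $g=0$, which dominates all the others. The sets
$$\{T\in L^2(P_0):E_0T^2\le\kappa',\ E_g\{T-g(0)\}^2\le\kappa'\},\qquad g\in\mathcal G_1,$$
are bounded and convex, and are closed by Fatou's lemma. They are thus weakly compact. They have the finite intersection property, so they have a common element, and $\kappa\le\kappa'$.

Fix $g_1,\dots,g_k\in\mathcal G_1$. Use the scaling above with $v=\sigma^2/\{nf(0)\}$, and put $m_j(x)=Ag_j(x/h)$. These functions lie in $\mathcal C$ for large $n$. Moreover,
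$$\sigma^{-2}\sum_im_j(X_i)m_l(X_i)\to\int g_jg_l$$
in probability. Indeed, the mean converges by dominated convergence. The variance is $O\{1/(nh)\}$ when $g_jg_l$ is bounded, and the general case follows by truncation in $L^1$.

Hence, with normal errors, the likelihood ratios converge in law to those of white noise. For a fixed finite parameter set, such convergence implies that the lower limit of the minimax MSE is at least the minimax MSE of the limit experiment (Le Cam, 1986, Chapter 7). Apply this to the target $m_j(0)/A=g_j(0)$, and take the supremum over finite sets. This proves the lower bound, already for normal errors.

*Upper bound.* Fix $0<\delta<1/4$. Choose $w>0$ such that $f\ge(1-\delta)f(0)$ on $[-w,w]$ and $M^2w^4\le\delta\sigma^2$. From $\lfloor\delta n\rfloor$ observations, fit a least squares line $m_0$ on a smaller fixed interval $[-w',w']$. Let $a+bx$ be the tangent line of $m$ at zero minus $m_0$.

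Outside a design event of probability $O(1/n)$, the conditional means of $a$ and $b$ are bounded by $CMw'^2$ and $CMw'$, with $C$ independent of small $w'$. Their conditional variances are $O(1/n)$. So, for small $w'$, Chebyshev's inequality gives
$$|a|\le Mw^2/4,\qquad|b|\le Mw/4$$
with probability $1-O(1/n)$, uniformly over the model. Condition on such a pilot. Then $(m-m_0)^2\le\delta\sigma^2$ on $[-w,w]$. The band
$$\{y:|y-a-bx|\le Mx^2/2\} \tag{5.8}$$
contains $m(x)-m_0(x)$ for every $x$, and contains zero when $|x|\ge w$.

Use a Poisson number, with mean $\lambda=(1-2\delta)n$, of the remaining observations. They run out only with exponentially small probability, in which case we report zero. Since the final estimator will be bounded, we may argue as if the supply were unlimited.

Divide $[-w,w]$ into $n^4$ intervals $I_j$ of equal length $\Delta$, and put
$$S_j=\frac1\lambda\sum_{X_i\in I_j}\frac{Y_i-m_0(X_i)}{f(X_i)},\qquad v=\frac{(1+\delta)\sigma^2}{(1-\delta)^2\lambda f(0)}.$$
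The $S_j$ are independent compound Poisson variables, with means $\int_{I_j}(m-m_0)$ and variances at most $(1-\delta)v\Delta$. The means $\mu_j$ of $Z_j=S_j/\sqrt{v\Delta}$ satisfy $\sum_j\mu_j^4=O(n^{-2})$. By Theorem 2.1, the map (2.1) reproduces, up to a factor $1+o(1)$, the risk of any estimator based on independent normal variables with these means and variance one.

From such normal variables, we can generate a white noise process with variance $v$ per unit length, by inserting independent Brownian bridges on the $I_j$ and pure noise outside $[-w,w]$. Its drift $\bar g$ is the average of $m-m_0$ on each $I_j$, and zero elsewhere.

The edges of (5.8) are Lipschitz on $[-w,w]$. Clipping $\bar g$ to this band therefore gives $g\in\mathcal G_M$ with $g(0)=m(0)-m_0(0)$ and $\|g-\bar g\|_2=O(\Delta)$. The two white noise laws differ in total variation by $O(\Delta/\sqrt v)=o(1/n)$.

Now take a white noise estimator whose maximum risk over $\mathcal G_M$ is at most $(1+\delta)\kappa M^{2/5}v^{4/5}$. Add $m_0(0)$, clip to $[-M_0,M_0]$, and average over the auxiliary noise. None of these steps increases the MSE. Then apply (2.1) and clip again. Including the exceptional events, the maximum MSE under (1.1) is at most
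$$\{1+o(1)\}(1+\delta)\kappa M^{2/5}v^{4/5}+O(1/n).$$
Letting $n\to\infty$ and then $\delta\to0$ completes the proof. $\square$
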